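# Change Points in Functional Regression without Moment Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Known localization rates for a change in the slope of a functional linear regression rest on moment equivalence, a uniform kurtosis-type bound on all projections of the covariate curve. We determine what can be achieved without it. The observations are independent, the slopes lie in a ball of the reproducing kernel Hilbert space of a kernel $K$, and the only condition on the curves is that the eigenvalues of $K^{1/2}\Sigma K^{1/2}$ are at most $l^{-2r}$, where $\Sigma$ is their covariance. A change is measured by its truncated prediction norm $h$.

For a single interior change, the detection boundary is $h^2\asymp n^{-(8r+1)/(8r+5)}$, strictly between the classical testing and estimation rates. Above it, the minimax localization rate is $h^{-2}\max\{1,(nh^{2+1/r})^{-8r}\}$. A two-step procedure attains both rates without knowing $h$, and it also handles multiple changes. When the kernel norm of the curves has $p$ bounded moments, we find the minimax rates for every $p\ge 2$ up to logarithmic factors. The classical testing exponent is recovered if and only if $p\ge\max\{32r/5,\,8r-2\}$.

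## 1 Introduction

Functional linear regression relates a scalar response to a random curve. In the reproducing kernel Hilbert space (RKHS) approach of Cai and Yuan (2012), its difficulty is governed by the eigenvalues of $K^{1/2}\Sigma K^{1/2}$. If these decay like $l^{-2r}$, the slope can be estimated with squared prediction error of order $n^{-2r/(2r+1)}$. The corresponding rate for testing that the slope vanishes is $n^{-4r/(4r+1)}$ (Ingster, 1993; Hilgert et al., 2013).

We consider observations $\{(y_j,X_j)\}_{j=1}^n$ from the model
$$
y_j=\langle\beta_j^*,X_j\rangle_{\mathcal L^2}+\varepsilon_j,\qquad 1\le j\le n. \tag{1}
$$
The slope is constant on each $(\eta_k,\eta_{k+1}]$ and differs between consecutive segments, where $0=\eta_0<\eta_1<\dots<\eta_{\mathcal K+1}=n$.

Tests for changes in functional linear models were developed by Horváth and Reeder (2012) and Kutta et al. (2021). The closest work is that of Kumar, Xu, Cho and Wang (2024). Write $\kappa_k^2=\mathbb E\langle X_1,\beta^*_{\eta_k+1}-\beta^*_{\eta_k}\rangle^2$ and let $\Delta$ be the minimal spacing. They locate $\eta_k$ with error $O_{\mathbb P}(\kappa_k^{-2})$, the rate available to an oracle who knows the slopes, under conditions that include $\kappa_k^2\gg\Delta^{-r/(2r+1)}$. Their theory allows temporal dependence and heavy tails. The tail condition is
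$$
(\mathbb E\langle X_1,f\rangle^6)^{1/6}\le c\,(\mathbb E\langle X_1,f\rangle^2)^{1/2}\quad\text{for all }f\in\mathcal L^2. \tag{2}
$$

Condition (2) asks for much more than six finite moments. It forces every change to be visible in a fixed fraction of the curves. It therefore excludes covariates whose rare large curves have shapes that ordinary curves lack, which is a natural concern for the return curves that Kumar et al. analyse. We ask what the minimax rates are without (2), and how much ordinary moment bounds give back.

Without (2), $\kappa_k$ no longer measures detectability. If $X_1\ne0$ has probability $n^{-2}$, then $\kappa_k$ can be of order one while the sample is pure noise with high probability. We use instead
$$
h_k^2=\mathbb E\min\{1,\langle X_1,\beta^*_{\eta_k+1}-\beta^*_{\eta_k}\rangle^2\}. \tag{3}
$$
For Gaussian errors of fixed variance, $h_k$ is equivalent to the Hellinger distance between the two regimes. Under (2), the Paley–Zygmund inequality gives $h_k\asymp\min\{1,\kappa_k\}$.

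Heavy tails have been studied for high-dimensional mean changes (Li et al., 2023) and for the noise in kernel ridge regression (Mollenhauer et al., 2025). The preprint arXiv:2612.22385 treats heavy-tailed change point problems in high-dimensional regression, and notes the absence of results for dense changes when both design and errors are heavy-tailed. Prediction without assumptions on the design is studied by Forster and Warmuth (2002) and Mourtada et al. (2021). Kong and Valiant (2018) show that signal in low-variance directions of an unknown covariance makes the explained variance hard to estimate. Our lower bound exploits a related effect. To our knowledge, the exponent $(8r+1)/(8r+5)$ and the dependence on $p$ found below are new.

### 1.1 List of contributions

- We give a two-step procedure for multiple changes that needs no form of (2). It localizes $\eta_k$ at the rate $\mathcal R(\Delta,h_k)$, where
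$$
\mathcal R(n,h)=h^{-2}\max\{1,(nh^{2+1/r})^{-8r}\}. \tag{4}
$$
This is the oracle rate as soon as $h_k^2\gtrsim\Delta^{-2r/(2r+1)}$ (Theorem 1).
- For a single interior change, we show that (4), capped at $n$, is the minimax rate, and that the detection boundary is $h^2\asymp n^{-(8r+1)/(8r+5)}$. Both statements are sharp up to constants (Theorem 2).
- Under a $p$-th moment bound, we find both rates for every $p\ge2$, up to logarithms (Theorem 3 and Corollary 1). For $r=2$, six moments give the same detection exponent as two, and fourteen are needed to reach the classical one.

### 1.2 Basics of RKHS

Let $K$ be a Mercer kernel of infinite rank on a compact set, with RKHS $\mathcal H(K)$. Let $L_{K^{1/2}}$ be the square root of its integral operator. Each $\beta\in\mathcal H(K)$ equals $L_{K^{1/2}}f$ for some $f$ with $\|f\|_{\mathcal L^2}=\|\beta\|_{\mathcal H(K)}$. With $Z_j=L_{K^{1/2}}X_j$, model (1) becomes
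$$
y_j=\langle f_j^*,Z_j\rangle+\varepsilon_j .
$$
The operator $T=\mathbb E[Z_1\otimes Z_1]$ has kernel $K^{1/2}\Sigma K^{1/2}$. We call $\|Z_1\|=K[X_1,X_1]^{1/2}$ the *kernel norm* of the curve, where $K[f,g]=\iint f(u)K(u,v)g(v)\,du\,dv$. Our procedures use the curves only through the numbers $\langle Z_i,Z_j\rangle=K[X_i,X_j]$, so they reduce to finite linear algebra.

### 1.3 Notation and organization

Unlabelled norms and inner products are those of $\mathcal L^2$. For a positive operator $A$, write $\|z\|_A^2=\langle z,Az\rangle$. The order on self-adjoint operators is $\preceq$, and $\mathrm{TV}$ is total variation distance. Constants $c,C>0$ may change from line to line and depend only on $r$ and, where it appears, $p$.

Section 2 describes the procedure and Section 3 gives its guarantees and their optimality. Section 4 treats moment bounds. All proofs are in the appendices.

## 2 Change point estimation

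We start with a two-sample problem. Take disjoint blocks of $N$ indices: $I_1,\dots,I_5$ to the left of a candidate change and $I_1',I_4',I_5'$ to its right. Fix a ridge parameter $\Lambda>0$ and a clipping level $B\ge4$, and put $\varphi(x)=\max\{-1,\min\{x,1\}\}$.

**Definition 1 (Trimmed ridge score).**

(a) *Pilot fits.* Let $A_0=\Lambda I+\sum_{I_1}Z_j\otimes Z_j$ and $\widehat f_0=A_0^{-1}\sum_{I_1}y_jZ_j$. Define $A_1,\widehat f_1$ in the same way from $I_1'$. Set
$$
\mathcal E=\{z:\|z\|_{A_0^{-1}}\le1,\ \|z\|_{A_1^{-1}}\le1\},\qquad
u(z)=z\,\mathbf 1_{\mathcal E}(z)\min\Big\{1,\frac{B}{|\langle z,\widehat f_1-\widehat f_0\rangle|}\Big\}.
$$

(b) *Whitening.* Let $A_2=\Lambda I+\sum_{I_2}u(Z_j)\otimes u(Z_j)$, and set
$$
v(z)=u(z)\mathbf 1\{\|u(z)\|_{A_2^{-1}}\le1\},\qquad A_3=A_2+\sum_{I_3}v(Z_j)\otimes v(Z_j).
$$

(c) *Score.* With $W(z,y)=\varphi\big((y-\langle z,\widehat f_0\rangle)/B\big)v(z)$, set
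$$
\widehat\nu=\sum_{I_4'}W(Z_j,y_j)-\sum_{I_4}W(Z_j,y_j),\qquad \psi(z,y)=\langle W(z,y),A_3^{-1}\widehat\nu\rangle .
$$

(d) *Validation.* Let $\widehat g_0$ and $\widehat g_1$ be the sums of $\psi(Z_j,y_j)$ over $I_5$ and $I_5'$. Set $\widehat{\mathsf G}=\widehat g_1-\widehat g_0$.

Regularized whitening is familiar from kernel two-sample tests (Harchaoui et al., 2007; Hagrass et al., 2024). Leverage corrections appear in Forster and Warmuth (2002), and projection on a direction learned from separate data in Wang and Samworth (2018). The shrinkage factor in $u$ is specific to our problem. Without it, a few curves on which the change is huge could dominate $A_2$, and whitening would suppress the direction we are looking for.

Given indices $\mathcal W\subset(s,e]$ disjoint from the blocks, we estimate the location by
$$
\widehat t\in\operatorname*{arg\,min}_{s\le t\le e}\ \sum_{j\in\mathcal W,\ j\le t}\Big\{\psi(Z_j,y_j)-\frac{\widehat g_0+\widehat g_1}{2N}\Big\}. \tag{5}
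$$
Tuning is indexed by a *level* $\mu$, which is a guess of $Nh_k^2$:
$$
\Lambda_\mu=\max\{\mu,\,N(3C_1/\mu)^{2r}\},\qquad B_\mu^2=C_1\Lambda_\mu/\mu,\qquad \tau_\mu=c_1\mu/B_\mu^4. \tag{6}
$$
Level $\mu$ *passes* if the score built with $(\Lambda_\mu,B_\mu)$ has $\widehat{\mathsf G}\ge\tau_\mu$. The lowest level is $\mu_0=C_2N^{4/(8r+5)}$. The constants $c_1,C_1,C_2$ are fixed in Appendix A.

The procedure takes as input $r$, a lower bound $\Delta$ on $\min_k(\eta_{k+1}-\eta_k)$, and integers $J\ge J'\ge1$. Put $\mathfrak l=\lfloor\Delta/5\rfloor$ and define the cells $\mathcal C_i=((i-1)\mathfrak l,i\mathfrak l]$.

### Step 1: preliminary estimator

Let $N=\lfloor\mathfrak l/(5J)\rfloor$. For each $2\le i\le\lfloor n/\mathfrak l\rfloor-2$ and each residue class modulo $J$, form the left blocks from the indices of that class in $\mathcal C_{i-1}$, and the right blocks from those in $\mathcal C_{i+1}$. Flag $i$ if $\mu_0$ passes in more than half of the classes. Let $\widehat{\mathcal K}$ be the number of maximal runs of consecutive flagged indices, and let $\widehat\imath_k$ be the first index of the $k$-th run.

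### Step 2: refined estimator

Let $N=\lfloor\mathfrak l/(5J')\rfloor$ and $i=\widehat\imath_k$. In each residue class modulo $J'$, form the left blocks in $\mathcal C_{i-1}$ and the right blocks in $\mathcal C_{i+2}$. In the spirit of Lepski (1990), select the largest passing level among $\mu_0,2\mu_0,4\mu_0,\ldots\le N$, or $\mu_0$ if none passes. Compute (5) with this score, taking $(s,e]=\mathcal C_i\cup\mathcal C_{i+1}$ and $\mathcal W$ the indices of the class in $(s,e]$. The refined estimator $\widetilde\eta_k$ is a median of the $J'$ results.

## 3 Theoretical properties

**Assumption 1.** The pairs $(X_j,\varepsilon_j)$ are independent and identically distributed, with $\mathbb EX_1=0$, $\mathbb E\|X_1\|^2<\infty$, $\mathbb E[\varepsilon_1\mid X_1]=0$ and $\mathbb E[\varepsilon_1^4\mid X_1]\le1$.

**Assumption 2.** For all $j$, $\|\beta_j^*\|_{\mathcal H(K)}\le1$. The eigenvalues of $T$ satisfy $\mathfrak s_l\le l^{-2r}$, where $r>1$.

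Other numerical bounds reduce to these by rescaling, which alters $h_k$ by a constant factor. The covariate law, including its covariance, is unknown.

### 3.1 Consistency and localization rate

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. Let $h=\min_kh_k$, with $h=1$ if $\mathcal K=0$. There is a constant $C$ such that the following holds whenever*
$$
h^2\ge C(\Delta/J)^{-(8r+1)/(8r+5)}. \tag{7}
$$
*There is an event $\mathcal A$ with $\mathbb P(\mathcal A^c)\le10(n/\Delta)e^{-J/8}$ on which $\widehat{\mathcal K}=\mathcal K$, and for each $1\le k\le\mathcal K$,*
$$
\mathbb P\Big(\mathcal A\cap\big\{|\widetilde\eta_k-\eta_k|>CJ'\,\mathcal R(\Delta/J',h_k)\big\}\Big)\le2e^{-J'/8}.
$$

Taking $J\asymp\log(en/\Delta)$ and $J'$ constant gives the rate $\mathcal R(\Delta,h_k)$ for each change, at any fixed confidence level. Taking $J'=J$ gives a simultaneous bound.

The exponent $8r$ has a simple explanation. All the evidence may sit in about $m=\Delta h^2$ curves, so fewer than $m$ can be trimmed. This forces $B^2\asymp\max\{1,\Delta m^{-2r-1}\}$. The squared whitened mean shift then loses one factor $B^2$ because the common slope is only partly learned, and another because the covariance is only partly learned. Learning the direction of the shift squares the loss, giving $B^8$. The next result shows that this loss is unavoidable.

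### 3.2 Minimax optimality

For $p\ge2$, consider the laws that satisfy Assumptions 1 and 2 together with
$$
\mathbb E\,K[X_1,X_1]^{p/2}\le2^p. \tag{8}
$$
Let $\mathfrak P_p^0$ contain those with no change. Let $\mathfrak P_p(h)$ contain those with exactly one change, located at $\eta\in[n/4,3n/4]$ and of size $h_1\ge h$. For $p=2$, condition (8) follows from Assumption 2 and is no restriction. Define the minimax localization radius and testing risk by
$$
\mathcal R_p^*=\inf\Big\{x:\ \inf_{\widehat\eta}\sup_{\mathfrak P_p(h)}\mathbb P(|\widehat\eta-\eta|>x)\le\tfrac15\Big\},
$$
$$
\mathcal T_p^*=\inf_{\phi}\Big\{\sup_{\mathfrak P_p^0}\mathbb P(\phi=1)+\sup_{\mathfrak P_p(h)}\mathbb P(\phi=0)\Big\}.
$$
In the next two theorems, $n\ge n_0$ and $n^{-1/2}\le h\le h_0$, for constants $n_0,h_0$ depending only on $r$ and $p$.

**Theorem 2.**

*A. (Localization) We have $c\min\{n,\mathcal R(n,h)\}\le\mathcal R_2^*\le C\min\{n,\mathcal R(n,h)\}$.*

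*B. (Detection) If $h^2\ge Cn^{-(8r+1)/(8r+5)}$, then $\mathcal T_2^*\le1/10$. If $h^2\le cn^{-(8r+1)/(8r+5)}$, then $\mathcal T_2^*\ge1/2$.*

The lower bounds use Gaussian errors independent of the curves, so the new exponent is caused by the covariates alone.

## 4 Covariates with $p$ finite moments

Put $m=nh^2$. Call a pair $(M,L)$ of real numbers *feasible* if
$$
M\ge m,\qquad L\ge m,\qquad ML^{p/2}\le n,\qquad LM^{2r}\le n. \tag{9}
$$
Such a pair describes about $M$ exceptional curves of squared kernel norm about $L$, spread over about $M$ directions. The last two inequalities express (8) and Assumption 2. Define
$$
\mathcal R_p=\frac1{h^2}+\frac1{nh^{4+1/r}}+\max_{(M,L)\text{ feasible}}\frac{nL^2(L+M)^2}{Mm^4}, \tag{10}
$$
where an empty maximum is zero.

**Theorem 3.** *Let $p\ge2$.*

*A. (Lower bound) We have $\mathcal R_p^*\ge c\min\{n,\mathcal R_p\}$. If $\mathcal R_p\ge Cn$, then $\mathcal T_p^*\ge1/2$.*

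*B. (Upper bound) We have $\mathcal R_p^*\le\mathcal R_p\log^Cn$. If $\mathcal R_p\le n/\log^Cn$, then $\mathcal T_p^*\le1/10$.*

**Corollary 1.** *Define*
$$
\gamma(p,r)=\begin{cases}\dfrac4{8r+5},& 2\le p\le\dfrac{16r+2}5,\\[3mm]
\max\Big\{\dfrac8{5p+8},\ \dfrac{8r+p-6}{8(rp-1)},\ \dfrac1{4r+1}\Big\},& p>\dfrac{16r+2}5.\end{cases}
$$
*Let $h^2=n^{a-1}$ with $a\in(0,1)$ fixed. If $a>\gamma(p,r)$, then $\mathcal R_p^*=o(n)$ and eventually $\mathcal T_p^*\le1/10$. If $a<\gamma(p,r)$, then $\mathcal R_p^*\asymp n$ and eventually $\mathcal T_p^*\ge1/2$. Moreover, $\gamma(p,r)$ equals the classical value $1/(4r+1)$ if and only if $p\ge\max\{32r/5,\,8r-2\}$.*

Smoother problems thus need more moments. For $r=2$, the decay used in the simulations of Kumar et al. (2024), all four regimes occur. The middle breakpoint below is rounded.

| $p$ | $[2,\ 6.8]$ | $[6.8,\ 11.49]$ | $[11.49,\ 14]$ | $[14,\ \infty)$ |
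|---|---|---|---|---|
| $\gamma(p,2)$ | $4/21$ | $8/(5p+8)$ | $(p+10)/(16p-8)$ | $1/9$ |

## 5 Discussion

Moment equivalence is not needed for oracle localization once $h^2$ reaches the estimation rate. Below that rate, the tails of the covariates change the minimax exponents.

Unlike Kumar et al. (2024), we assume independence and do not derive limiting distributions. If $(X_j,\varepsilon_j)$ is stationary with $\beta$-mixing coefficients $\beta_{\rm mix}$, the subsample of every $q$-th observation is within $n\beta_{\rm mix}(q)/q$ of an independent sample in total variation. Taking $q\asymp\log n$ shows that all our exponents persist under geometric $\beta$-mixing. We do not cover polynomial $\alpha$-mixing.

The lower bounds concern spacings of order $n$, use covariate laws that depend on $n$, and refer to moments of the kernel norm. The procedure behind Theorem 3B uses $h$ and $p$. Our constants are conservative and have not been calibrated numerically. Sharp rates for $\Delta=o(n)$ and the exact logarithmic factors for $p>2$ remain open.

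## A Proof of Theorem 1

Suppose that the left blocks in Definition 1 have slope $f_0$ and the right blocks have slope $f_1$. Let $\mathbb E_a$ integrate a fresh observation $(Z,y)$ with slope $f_a$, holding the blocks fixed. Put
$$
\theta=f_1-f_0,\qquad t(z)=\langle z,\theta\rangle,\qquad \mathfrak m=N\,\mathbb E\min\{1,t(Z)^2\},
$$
$$
\mathsf G=N(\mathbb E_1\psi-\mathbb E_0\psi),\qquad \mathsf V=N\sum_{a=0}^1\mathbb E_a\psi^2,\qquad \mathsf H=\sum_{a=0}^1(\widehat g_a-N\mathbb E_a\psi)^2 .
$$
Note that $\mathsf G=0$ if $\theta=0$.

Let $d=\mathbb E\operatorname{tr}\{S(S+\Lambda I)^{-1}\}$, where $S$ is a sum of $N+1$ independent copies of $Z\otimes Z$. The operator inside the trace is bounded by both $I$ and $S/\Lambda$. Computing the trace in an eigenbasis of $T$ gives $d\le\sum_l\min\{1,2Nl^{-2r}/\Lambda\}$. Also $d\le\mathbb E\operatorname{rank}S$. Comparing the sum with an integral, we obtain
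$$
d\le\min\{3(N/\Lambda)^{1/(2r)},\ 2N\,\mathbb P(Z\ne0)\}. \tag{11}
$$

*Proof of Theorem 1.* Take $C_1=100C_0$ and $c_1=c_0/(2\cdot10^4)$, with $C_0,c_0$ from Proposition 1 below. Put $\mathcal I_\mu=\mu/B_\mu^8$, so that $\tau_\mu^2=c_1^2\mu\mathcal I_\mu$. Since $B_\mu$ is nonincreasing, $\mathcal I_{2\mu}\ge2\mathcal I_\mu$. For $C_2\ge1$,
$$
\mathcal I_{\mu_0}\ge c\min\{\mu_0,\mu_0^{8r+5}N^{-4}\}\ge cC_2 ,
$$
so $\mathcal I_{\mu_0}$ can be made as large as needed.

By (6) and (11), $d\le\mu/C_1$ at level $\mu$. Proposition 1 with $\delta=1/100$ therefore gives, for $\mu\ge\mu_0$,
$$
\mathbb E(\mathsf V_\mu+\mathsf H_\mu)\le C(\mathfrak m+\mu),\qquad
\mathbb P(\mathsf G_\mu\ge2\tau_\mu\mathfrak m/\mu)\ge0.99\quad\text{if }\mathfrak m\ge\mu. \tag{12}
$$
Since $h\le1$, condition (7) implies that $N$ is of order $\Delta/J$ in Step 1 and $\Delta/J'$ in Step 2. It also gives $Nh_k^2\ge\mu_0$ in both steps.

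**Step 1: detection.** Let $\eta_k\in\mathcal C_{i_k}$. The indices $i_k$ are at least five apart and lie in $[5,\lfloor n/\mathfrak l\rfloor-4]$. Consider an index $i$ that either equals some $i_k$ or has distance at least two from all of them. The slope is then constant on $\mathcal C_{i-1}$ and on $\mathcal C_{i+1}$. In the first case $\mathfrak m\ge\mu_0$, and in the second $\theta=0$.

Put $\tau=\tau_{\mu_0}\max\{1,\mathfrak m/\mu_0\}$. By (12), $\mathbb E(\mathsf V_{\mu_0}+\mathsf H_{\mu_0})\le C\tau^2/\mathcal I_{\mu_0}$. For large $C_2$, Markov's inequality gives $\mathsf V_{\mu_0}+\mathsf H_{\mu_0}\le\tau^2/64$ with probability at least $0.99$. By (12) and Lemma 2, each residue class decides correctly with probability at least $0.98$.

The classes are independent, so Hoeffding's inequality bounds the probability of a wrong majority by $e^{-J/8}$. Let $\mathcal A$ be the event that all these decisions are correct. There are at most $10n/\Delta$ of them. On $\mathcal A$, we have $\widehat{\mathcal K}=\mathcal K$ and $\widehat\imath_k\in\{i_k-1,i_k\}$.

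**Step 2: localization.** Fix a deterministic $i\in\{i_k-1,i_k\}$ and a residue class modulo $J'$. The left and right blocks lie in the two segments adjacent to $\eta_k$, so $\mathfrak m=Nh_k^2$. Let $\mu_*$ be the grid level with $\mathfrak m/2<\mu_*\le\mathfrak m$.

By (12), Markov's inequality and a union bound, the following holds with probability at least $0.9$. We have $\mathsf G_{\mu_*}\ge2\tau_{\mu_*}$, and for all grid levels $\mu=2^l\mu_*$ with $l\ge0$,
$$
\mathsf V_\mu+\mathsf H_\mu\le C2^l\mu\le C2^l\tau_\mu^2/\mathcal I_\mu\le C\tau_\mu^2/\mathcal I_{\mu_*}.
$$
For large $C_2$, Lemma 2 applies at all these levels with $\omega=C/\mathcal I_{\mu_*}$. It shows that $\mu_*$ passes, so the selected level is a passing level at least $\mu_*$. It then shows that, with overall probability at least $3/4$, at most $CN/\mathcal I_{\mu_*}$ indices of the class separate $\widehat t$ from $\eta_k$. By (6),
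$$
N/\mathcal I_{\mu_*}\le Ch_k^{-2}\max\{1,N\mathfrak m^{-2r-1}\}^4\le C\mathcal R(\Delta/J',h_k).
$$
Since $\mathcal R\ge1$, this gives $|\widehat t-\eta_k|\le CJ'\mathcal R(\Delta/J',h_k)$. The median over the independent classes violates this bound with probability at most $e^{-J'/8}$. A union bound over the two values of $i$ completes the proof. ∎

### A.1 Technical results for the proof of Theorem 1

The first lemma adapts the exchangeability argument of Mourtada and Rosasco (2022, Lemmas 2 and 3).

**Lemma 1.** *Let $V,V_1,\dots,V_N$ be i.i.d. in $\mathcal L^2$, and let $A_\circ\succeq\Lambda I$ be bounded and deterministic. Put*
$$
A=A_\circ+\sum_{j=1}^NV_j\otimes V_j,\qquad A_+=A+V\otimes V,\qquad S_+=A_+-A_\circ,\qquad \ell=\|V\|^2_{A^{-1}}.
$$
*For every deterministic $f$:*

*(a) $N\mathbb E\min\{1,\ell\}\le2\,\mathbb E\operatorname{tr}(S_+A_+^{-1})$.*

*(b) $N\mathbb E[\langle V,A^{-1}f\rangle^2\mathbf 1\{\ell\le1\}]\le4\,\mathbb E\langle f,A^{-1}f\rangle$.*

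*(c) If $\|V\|_{A_\circ^{-1}}\le1$ almost surely and $\bar A=\mathbb EA$, then $\mathbb E\|A^{-1}f\|^2_{\bar A}\le25\|f\|^2_{\bar A^{-1}}$.*

*Proof.* The Sherman–Morrison formula gives $A_+^{-1}V=A^{-1}V/(1+\ell)$. Hence $\min\{1,\ell\}\le2\langle V,A_+^{-1}V\rangle$, and exchangeability gives (a).

The left side of (b) is at most $4N\mathbb E\langle V,A_+^{-1}f\rangle^2\le4\mathbb E\|A_+^{-1}f\|_{S_+}^2$. Now use $A_+^{-1}S_+A_+^{-1}\preceq A_+^{-1}\preceq A^{-1}$.

In (c) we always have $\ell\le1$. Let $x<\infty$ denote the left side. By $A_\circ\preceq A$, part (b) and the Cauchy–Schwarz inequality,
$$
x=\mathbb E\|A^{-1}f\|^2_{A_\circ}+N\mathbb E\langle V,A^{-1}f\rangle^2\le5\,\mathbb E\langle f,A^{-1}f\rangle\le5\|f\|_{\bar A^{-1}}\sqrt x .\qquad∎
$$

**Proposition 1.** *There are absolute constants $C,c_0>0$ and $C_0\ge16$ with the following properties.*

*(i) $\mathbb E(\mathsf V+\mathsf H)\le C(\mathfrak m+\Lambda/B^2+d/B^4)$.*

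*(ii) Let $0<\delta<1$. Suppose that*
$$
\mathfrak m\ge C_0\delta^{-4}B^4,\qquad B^2\ge C_0\delta^{-1}\max\{1,\Lambda/\mathfrak m\},
$$
*and that either $d\le\delta\mathfrak m/C_0$ or $\|Z\|^2\le\Lambda$ almost surely. Then $\mathbb P(\mathsf G\ge c_0\delta^2\mathfrak m/B^4)\ge1-\delta$.*

*Proof.* Functions written without arguments are evaluated at a fresh covariate $Z$. The symbol $\mathbb E_Z$ integrates the fresh observation only, while $\mathbb E$ integrates everything. Let $\mathcal F$ be generated by the blocks $I_1,I_1',I_2$.

**Step 1: pilot errors.** For $a=0,1$, let $\ell_a=\|Z\|^2_{A_a^{-1}}$ and
$$
e_a=\langle Z,\widehat f_a-f_a\rangle=b_a+\xi_a,\qquad b_a=-\Lambda\langle Z,A_a^{-1}f_a\rangle,\qquad \xi_a=\sum_j\langle Z,A_a^{-1}Z_j\rangle\varepsilon_j .
$$
The squared coefficients in $\xi_a$ sum to at most $\ell_a$. Let $\mathcal X$ be generated by $Z$ and the pilot covariates. Lemma 1(b) and Assumption 1 give
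$$
N\mathbb E[b_a^2\mathbf 1_{\mathcal E}]\le4\Lambda,\qquad \mathbb E[\xi_a^2\mid\mathcal X]\le\ell_a,\qquad \mathbb E[\xi_a^4\mid\mathcal X]\le3\ell_a^2. \tag{13}
$$
Both $t$ and $\mathbf 1_{\mathcal E}$ are $\mathcal X$-measurable. With $\ell_2=\|u\|^2_{A_2^{-1}}$, Lemma 1(a) gives
$$
N\mathbb E\min\{1,\ell_a\}\le2d,\qquad a=0,1,2. \tag{14}
$$
For $a=2$ we condition on the pilot blocks, and use $u(z)\otimes u(z)\preceq z\otimes z$ with the monotonicity of $S\mapsto\operatorname{tr}\{S(S+\Lambda I)^{-1}\}$.

**Step 2: the mean shift.** Define
$$
g=\mathbb E\Big[\varphi\Big(\frac{\varepsilon-e_0+t}B\Big)-\varphi\Big(\frac{\varepsilon-e_0}B\Big)\,\Big|\,Z,\mathcal F\Big].
$$
Since $\varphi$ is nondecreasing, bounded by one and $1$-Lipschitz, we have $gt\ge0$ and $g^2\le4\min\{1,t^2\}$. Also $\mathbb P(|\varepsilon|\le B/2\mid Z)\ge3/4$, and $\varphi$ is the identity on $[-1,1]$. As $B\ge4$, it follows that
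$$
|g|\ge\frac{3}{4B}\min\{1,|t|\}\qquad\text{whenever }|e_0|\le B/4. \tag{15}
$$
Put
$$
\nu=\mathbb E[\widehat\nu\mid\mathcal F]=N\mathbb E_Z[gv],\qquad \bar A=\mathbb E[A_3\mid\mathcal F]=A_2+N\mathbb E_Z[v\otimes v].
$$
By the Cauchy–Schwarz inequality,
$$
\Gamma:=\|\nu\|^2_{\bar A^{-1}}=\sup_{f\ne0}\frac{\langle\nu,f\rangle^2}{\|f\|^2_{\bar A}}\le N\mathbb E_Zg^2\le4\mathfrak m. \tag{16}
$$
Let $w\in[0,2]$ be the sum over $a=0,1$ of $\mathbb E_a[\varphi^2((y-\langle Z,\widehat f_0\rangle)/B)\mid Z]$. Put $Q=N\mathbb E_Z[w\,v\otimes v]$, so that $Q\preceq2\bar A$. Then
$$
\mathsf G=\langle\nu,A_3^{-1}\widehat\nu\rangle,\qquad \mathsf V=\|A_3^{-1}\widehat\nu\|_Q^2.
$$
Given $\mathcal F$, the vector $\widehat\nu$ is independent of $A_3$ and has covariance at most $Q$. Lemma 1(c) applies conditionally to $A_3$, with $A_\circ=A_2$.

**Step 3: proof of (i).** By Step 2,
$$
\mathbb E[\mathsf V\mid\mathcal F]\le50\Gamma+\mathbb E[\operatorname{tr}(A_3^{-1}QA_3^{-1}Q)\mid\mathcal F].
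$$
Let primes denote evaluation at a second fresh covariate. Using $2ww'\le w^2+w'^2$, symmetry, Lemma 1(c) and $\bar A\succeq A_2$, we bound the trace term by
$$
N^2\mathbb E[w^2\langle A_3^{-1}v,v'\rangle^2\mid\mathcal F]\le25N\mathbb E_Z\big[w^2\|v\|^2_{\bar A^{-1}}\big]\le25N\mathbb E_Z[w^2\mathbf 1_{\mathcal E}\min\{1,\ell_2\}].
$$
Since $w\le\min\{2,C(1+t^2+b_0^2+\xi_0^2)/B^2\}$, we have
$$
w^2\le C\big\{\min\{1,t^2\}+b_0^2/B^2+(1+\xi_0^4)/B^4\big\}.
$$
By (13) and (14), $N\mathbb E[\xi_0^4\mathbf 1_{\mathcal E}]\le6d$. Together with (13), (14) and (16), this gives the stated bound for $\mathbb E\mathsf V$. The validation blocks are independent of $\psi$, so $\mathbb E\mathsf H\le\mathbb E\mathsf V$.

**Step 4: a lower bound for $\Gamma$.** We take $f=\theta$ in (16). Let
$$
\mathcal G=\{\max_{a\le2}\ell_a\le1,\ |e_0|\le B/4,\ |e_1|\le B/4\}.
$$
The predicted change $t^\circ=\langle Z,\widehat f_1-\widehat f_0\rangle$ equals $t+e_1-e_0$. On $\mathcal G$, if $|t^\circ|\le B$ then $\langle v,\theta\rangle=t$. Otherwise $|t|\ge|t^\circ|/2$, and so $|\langle v,\theta\rangle|\ge B/2$. In both cases $|\langle v,\theta\rangle|\ge\min\{1,|t|\}$.

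The product $g\langle v,\theta\rangle$ is nonnegative everywhere. Hence (15) gives
$$
\langle\nu,\theta\rangle\ge\frac3{4B}(\mathfrak m-\mathfrak m_{\rm lost}),\qquad \mathfrak m_{\rm lost}=N\mathbb E_Z[\min\{1,t^2\}\mathbf 1_{\mathcal G^c}].
$$
By (14), the events $\ell_a>1$ contribute at most $6d$ to $\mathbb E\mathfrak m_{\rm lost}$. They contribute nothing if $\|Z\|^2\le\Lambda$. By (13), the events $|b_a|>B/8$ and $|\xi_a|>B/8$ within $\mathcal E$ contribute at most $(512\Lambda+128\mathfrak m)/B^2$. Thus $\mathbb E\mathfrak m_{\rm lost}\le646\,\delta\mathfrak m/C_0$. For large $C_0$, we get $\mathfrak m_{\rm lost}\le\mathfrak m/2$ with probability at least $1-\delta/4$.

Next, $|\langle u,\theta\rangle|\le\mathbf 1_{\mathcal E}\min\{|t|,B+|e_0|+|e_1|\}$. Therefore
$$
\langle u,\theta\rangle^2\le\min\{1,t^2\}+5\cdot\mathbf 1_{\mathcal E}\mathbf 1\{|t|>1\}\Big(B^2+\sum_{a=0}^1(b_a^2+\xi_a^2)\Big).
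$$
Using $\|\theta\|\le2$, $N\mathbb P(|t|>1)\le\mathfrak m$, (13) and $\Lambda\le\mathfrak mB^2$, we find
$$
\mathbb E\|\theta\|^2_{\bar A}\le4\Lambda+2N\mathbb E\langle u,\theta\rangle^2\le C\mathfrak mB^2.
$$
By Markov's inequality, an $\mathcal F$-measurable event of probability at least $1-\delta/2$ has
$$
\Gamma\ge c\,\delta\mathfrak m/B^4\ge c\,C_0\delta^{-3}, \tag{17}
$$
where $c$ does not depend on $C_0$.

**Step 5: proof of (ii).** Condition on $\mathcal F$ and assume (17). For $f=\bar A^{-1}\nu$, we have $\langle\nu,f\rangle=\Gamma$ and $\mathbb E[\|f\|^2_{A_3}\mid\mathcal F]=\Gamma$. With conditional probability at least $1-\delta/4$,
$$
\langle\nu,A_3^{-1}\nu\rangle\ge\Gamma^2/\|f\|^2_{A_3}\ge\delta\Gamma/4 .
$$
By Step 2, the conditional second moment of $\mathsf G-\langle\nu,A_3^{-1}\nu\rangle$ is at most $50\Gamma$. This difference exceeds $\delta\Gamma/8$ in absolute value with probability at most $3200/(\delta^2\Gamma)$, which is at most $\delta/4$ for large $C_0$. Outside these events, $\mathsf G\ge\delta\Gamma/8\ge c_0\delta^2\mathfrak m/B^4$. ∎

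**Lemma 2.** *Condition on the blocks, and suppose that $\mathsf V+\mathsf H\le\omega\tau^2$ with $\tau>0$ and $\omega\le1/64$.*

*(a) If $\mathsf G\ge2\tau$ then $\widehat{\mathsf G}\ge\tau$. If $\widehat{\mathsf G}\ge\tau$ then $\mathsf G\ge\tau/2$.*

*(b) Suppose that $\widehat{\mathsf G}\ge\tau$, and that the slope on $\mathcal W$ is $f_0$ up to $\eta\in[s,e]$ and $f_1$ afterwards. The number $\mathsf N$ of indices of $\mathcal W$ in $(\widehat t\wedge\eta,\widehat t\vee\eta]$ satisfies $\mathbb P(\mathsf N\ge x)\le128N\omega/x$ for all $x>0$.*

*Proof.* We have $|\widehat g_a-N\mathbb E_a\psi|\le\tau/8$, which gives (a).

In (b), $\tau/8\le\mathsf G/4$. So the summands in (5) have mean at most $-\mathsf G/(4N)$ before the change and at least $\mathsf G/(4N)$ after it. If $\mathsf N\ge x$, then some average of at least $x$ consecutive summands adjacent to $\eta$ deviates from its mean by at least $\mathsf G/(4N)$. Applying Fact 1 of Appendix D on both sides bounds this probability by $32N\mathsf V/(x\mathsf G^2)\le128N\omega/x$. ∎

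## B Proofs of Theorems 2 and 3B and Corollary 1

Theorem 3A is proved in Appendix C. We first record that
$$
\mathcal R_p\ge\mathcal R(n,h)\qquad\text{if }nm^{-2r}\le h^{-4/p}. \tag{18}
$$
Indeed, if $nm^{-2r}<m$ then $\mathcal R(n,h)=h^{-2}$. Otherwise $(M,L)=(m,nm^{-2r})$ is feasible, and it contributes at least $nL^4/m^5=\mathcal R(n,h)$ to (10).

*Proof of Theorem 2.* Since $m\ge1$, the condition in (18) holds for $p=2$. Also
$$
\mathcal R(n,h)/n=\max\{m^{-1},\,n^4m^{-(8r+5)}\}.
$$
The lower bounds now follow from Theorem 3A.

For the upper bounds, apply Theorem 1 with $\Delta=\lfloor n/4\rfloor$ and $J=J'=60$, and reject when $\widehat{\mathcal K}\ge1$. Then $\mathbb P(\mathcal A^c)<0.03$. If (7) fails, then $\mathcal R(n,h)\ge cn$, and the trivial bound $\mathcal R_2^*\le n$ suffices. ∎

*Proof of Theorem 3B.* We may assume $\mathcal R_p\le n/\log^{C'}n$ for a large constant $C'$, since $\mathcal R_p^*\le n$ always. If the condition in (18) holds, the claim follows from Theorem 2. So suppose that $h^{-4/p}<nm^{-2r}$.

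**Step 1: stratification.** Let $N=\lfloor n/20\rfloor$. Place the left blocks in the first quarter of the sample and the right blocks in the last. Take $\mathcal W=(s,e]=(\lfloor n/4\rfloor,\lfloor3n/4\rfloor]$.

Put $\Lambda_i=2^im$ for $0\le i\le i_*$, where $i_*$ is the first index with $\Lambda_{i_*}\ge8h^{-4/p}$. Then $i_*\le C\log n$. Define the strata
$$
\mathcal Z_0=\{\|z\|^2\le\Lambda_0\},\qquad \mathcal Z_i=\{\Lambda_{i-1}<\|z\|^2\le\Lambda_i\}.
$$
The data $(Z_j,y_j)\mathbf 1\{Z_j\in\mathcal Z_i\}$ satisfy the same regression equation, error conditions and eigenvalue bound. Proposition 1 does not use centring of the covariates, so it applies to them. Denote their quantities by $\mathfrak m_i,d_i$ and so on.

By (8), $\mathbb P(\|Z\|^2>\Lambda_{i_*})\le h^2/2$. Under $\mathfrak P_p(h)$, some stratum therefore has
$$
\mathfrak m_i\ge\mu:=Nh^2/(2i_*+2).
$$
In each stratum build the score with $(\Lambda_i,B_i)$, where
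$$
\delta=\log^{-2}n,\qquad B_i^2=\frac{C_0\Lambda_i}{\delta\mu},\qquad \tau_i=\frac{c_0\delta^2\mu}{2B_i^4}.
$$
Reject if $\widehat{\mathsf G}_i\ge\tau_i$ for some $i$, and use the first such stratum in (5).

**Step 2: variance relative to the threshold.** Since $cm/\log n\le\mu\le m$,
$$
\omega_i:=\frac{\mu+d_i/B_i^4}{\tau_i^2}\le\Big(\frac{\Lambda_i^4}{m^5}+\frac{d_i\Lambda_i^2}{m^4}\Big)\log^Cn .
$$
We claim that the bracket is at most $C\mathcal R_p/n$. If $\Lambda_i\le16m$, then (11) bounds it by $C(m^{-1}+h^{-1/r}m^{-2})$. This corresponds to the first two terms of (10).

Otherwise $L=\Lambda_i/16$ lies in $[m,h^{-4/p}]$. Put $M=\min\{nL^{-p/2},(n/L)^{1/(2r)}\}$. Then $M\ge m$, and both $(m,L)$ and $(M,L)$ are feasible. By (8) and (11), $d_i\le CM$. The first pair bounds $\Lambda_i^4/m^5$ and the second bounds $d_i\Lambda_i^2/m^4$, which proves the claim.

**Step 3: conclusion.** Put $x_i=\max\{1,\mathfrak m_i/\mu\}$ and $\omega=C\delta^{-1}\max_i\omega_i$. Since $\omega_i\ge cB_i^8/(\delta^4\mu)$, a large $C'$ ensures both $\omega\le1/64$ and $\mu\ge C_0\delta^{-4}B_i^4$.

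Apply Proposition 1, in its bounded case, and Markov's inequality. With probability at least $1-2\delta(i_*+1)$, for all $i$,
$$
\mathsf V_i+\mathsf H_i\le\omega(x_i\tau_i)^2,\qquad\text{and}\qquad \mathsf G_i\ge2x_i\tau_i\ \text{ if }\mathfrak m_i\ge\mu .
$$
On this event use Lemma 2 with $\tau=x_i\tau_i$. If there is no change, no stratum rejects. If there is a change, some stratum rejects, and every rejecting stratum has $\widehat{\mathsf G}_i\ge x_i\tau_i$. Lemma 2(b) then gives $|\widehat t-\eta|\le N\omega\log n\le\mathcal R_p\log^Cn$, with probability tending to one uniformly over the class. ∎

*Proof of Corollary 1.* Write $M=n^x$ and $L=n^z$. The feasible pairs form the polygon
$$
x\ge a,\qquad z\ge a,\qquad x+pz/2\le1,\qquad z+2rx\le1 .
$$
Then $\mathcal R_p/n\asymp n^{F(a)}$, where
$$
F(a)=\max\Big\{-a,\ \frac{1-(4r+1)a}{2r},\ \max_{(x,z)}(4z-x)-4a,\ \max_{(x,z)}(2z+x)-4a\Big\}
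$$
and empty maxima are now $-\infty$. The function $F$ is strictly decreasing. By Theorem 3, it suffices to show that $F(a)\le0$ exactly when $a\ge\gamma(p,r)$.

The second entry is nonpositive exactly when $a\ge1/(4r+1)$. The third is maximized at $x=a$. It is nonpositive exactly when $\min\{2(1-a)/p,\,1-2ra\}\le5a/4$, that is,
$$
a\ge\gamma_1:=\min\{8/(5p+8),\ 4/(8r+5)\}.
$$
Assume both conditions from now on.

If $p\le(16r+2)/5$, then $\gamma_1=4/(8r+5)>1/(4r+1)$. On the polygon, $2z+x\le2-(4r-1)a\le4a$, so the fourth entry is nonpositive.

Now let $p>(16r+2)/5$. Vertices with $x=a$ have $z\le5a/4$, and vertices with $z=a$ have $x\le2a$. Neither kind makes the fourth entry positive. The only other possible vertex is
$$
(x_*,z_*)=\Big(\frac{p-2}{2(rp-1)},\ \frac{2r-1}{rp-1}\Big),\qquad \frac{2z_*+x_*}4=\frac{8r+p-6}{8(rp-1)}=:\gamma_2 .
$$
It remains to check that this point is feasible when $a<\gamma_2$. The condition on $p$ says $z_*<5x_*/4$, so $4a<2z_*+x_*$ gives $x_*>a$. If $z_*<a$, then
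$$
1=z_*+2rx_*>8ra-(4r-1)z_*>(4r+1)a\ge1,
$$
which is a contradiction. This proves the formula for $\gamma$.

Finally, $8/(5p+8)\le1/(4r+1)$ is equivalent to $p\ge32r/5$, and $\gamma_2\le1/(4r+1)$ is equivalent to $p\ge8r-2$. ∎

## C Lower bound

*Proof of Theorem 3A.* The errors are $N(0,1/2)$ and independent of the curves. Identify $\mathbb R^D$ with the span of the first $D$ eigenfunctions of $K$. The map $L_{K^{1/2}}$ is a bijection of this span, so we may prescribe the law of $Z$ directly.

For each term $\mathcal Q$ of (10), we construct a prior on a covariate law and two slopes $f_-,f_+$. For $s\in\{-1,1\}^n$, let $\mathbb Q_s$ be the mixture law of the data when observation $j$ has slope $f_{s_j}$. The prior will have two properties.

- **(P1)** With prior probability at least $0.95$, Assumptions 1 and 2 and (8) hold, and the change from $f_-$ to $f_+$ has size at least $h$.
- **(P2)** If $s$ and $s'$ differ in $k$ places, then $\mathrm{TV}(\mathbb Q_s,\mathbb Q_{s'})\le0.2+C\sqrt{k/\mathcal Q}$.

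These properties imply the theorem. Choose a term with $\mathcal Q\ge c\mathcal R_p$ and condition the prior on the event in (P1). The resulting mixtures are within $1/2$ in total variation whenever $k\le c\mathcal R_p$.

For localization, compare changes at $\lfloor n/2\rfloor$ and $\lfloor n/2\rfloor+k$, with $k=\lfloor\min\{n/4,c\mathcal R_p\}\rfloor\ge1$. Every estimator errs by at least $k/2$ with probability at least $1/4$ under one of the two mixtures. For testing, compare $s\equiv-1$ with a change at $\lfloor n/2\rfloor$.

**Step 1: the term $h^{-2}$.** Take $D=1$, let $Z$ be a random sign, and let $f_\pm=\pm h/2$. Then (P1) holds. The Kullback–Leibler divergence is $kh^2$, so Pinsker's inequality gives (P2).

**Step 2: the term $1/(nh^{4+1/r})$.** We use a prior of Ingster's type. Let $\lambda=16h^2$ and $D=\lfloor\lambda^{-1/(2r)}\rfloor$, which is large when $h_0$ is small. Take
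$$
Z\sim N(0,\lambda I_D),\qquad f_\pm=\pm\vartheta/4,\qquad \vartheta\sim N(0,I_D/D).
$$
The eigenvalue bound holds, and (8) holds because $\lambda D$ is small. For a standard normal $\xi$,
$$
\mathbb E\min\{1,\sigma^2\xi^2\}\ge\tfrac12\min\{1,\sigma^2\}. \tag{19}
$$
Hence (P1) holds through the event $1/2\le\|\vartheta\|^2\le4$.

Let $\mathbf G_{ij}=\langle Z_i,Z_j\rangle/(\lambda D)$ and $\mathbf S=\operatorname{diag}(s)$. Given the curves, the responses are centred Gaussian with covariance $\mathbf C_s=I/2+h^2\mathbf S\mathbf G\mathbf S$. Since $\mathbb E\mathbf G_{ij}^2=1/D$ for $i\ne j$,
$$
\mathbb E\|\mathbf C_s-\mathbf C_{s'}\|_F^2\le8h^4kn/D .
$$
Fact 2 gives (P2).

**Step 3: the third term.** Fix a feasible pair and put $\mathcal Q=nL^2(L+M)^2/(Mm^4)$. If $L\le Cm$, then $\mathcal Q\le CnM/m^2\le C/(nh^{4+1/r})$, and Step 2 suffices. We may thus assume that $L/m$ exceeds any required constant.

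Choose a large constant $b$, and then a small constant $c_b$. Put
$$
\bar M=bM,\qquad D=\lceil b\bar M\rceil,\qquad \lambda=c_bL/D,\qquad \rho=\frac{\bar M\lambda}{24m}.
$$
Then $\lambda\asymp L/M$ and $\rho\asymp L/m$, so we may assume $\rho\ge1$. Also $\bar M\le b\sqrt n\le n$.

For real $q\ge0$, define the probability measure on $\mathbb R^D$
$$
\pi_q(d\vartheta)\propto(1+\rho\|\vartheta\|^2)^{-q/2}e^{-D\|\vartheta\|^2/2}\,d\vartheta .
$$
Draw $\vartheta\sim\pi_{\bar M}$ and $f^\circ\sim N(0,I_D/D)$ independently, and set $f_\pm=(f^\circ\pm\vartheta)/4$. Given these, take
$$
Z_j=\zeta_j\sqrt\lambda\,x_j,\qquad \zeta_j\sim\mathrm{Bernoulli}(\bar M/n),\qquad x_j\sim N\big(0,(I_D+\rho\vartheta\vartheta^\top)^{-1}\big),
$$
all independent. The nonzero curves are rare, and the change lies along their one direction of low variance.

**Step 3A: property (P1).** The operator $T$ has rank $D$. For small $c_b$, its eigenvalues are at most
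$$
\bar M\lambda/n\le c_bL/n\le c_bM^{-2r}\le D^{-2r}.
$$
Similarly, $\mathbb E\|Z\|^p\le C(\bar M/n)(c_bL)^{p/2}\le1$ by (9).

Let $0\le q\le2\bar M$. Under $\pi_q$, the density of $D\|\vartheta\|^2$ has a nonincreasing ratio to the $\chi^2_D$ density and a nondecreasing ratio to the $\chi^2_{D-q}$ density. So, in the stochastic order,
$$
\chi^2_{D-q}\le D\|\vartheta\|^2\le\chi^2_D. \tag{20}
$$
For large $b$, with probability at least $0.95$, we have $1/2\le\|\vartheta\|^2\le4$ and $\|f^\circ\|\le2$. Then $\|f_\pm\|\le1$. Given $\zeta_j=1$, the variable $\langle Z_j,f_+-f_-\rangle$ is Gaussian with variance
$$
\frac{\lambda}{4(\|\vartheta\|^{-2}+\rho)}\ge\frac\lambda{12\rho}=\frac{2m}{\bar M}.
$$
Since $\bar M\ge2m$, (19) shows that the squared size of the change is at least $m/n=h^2$.

**Step 3B: passing to a conjugate prior.** We show that
$$
\mathrm{TV}(\pi_q,\pi_{q'})\le\frac{|q-q'|}{2\sqrt D},\qquad 0\le q,q'\le2\bar M. \tag{21}
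$$
Put $U(x)=\frac12\log(1+\rho e^x)$. Under $\pi_q$, the variable $x=\log\|\vartheta\|^2$ has density proportional to $e^{-\Phi}$, where
$$
\Phi(x)=D(e^x-x)/2+qU(x).
$$
Here $\Phi''\ge De^x/2$ and $|U'|\le1/2$. Fact 3 and (20) give
$$
\operatorname{Var}_{\pi_q}U\le\frac12\mathbb E_{\pi_q}\frac1{D\|\vartheta\|^2}\le\frac1{2(D-q-2)}\le\frac1D .
$$
For any event $A$, we have $\frac{d}{dq}\pi_q(A)=-\operatorname{Cov}_{\pi_q}(\mathbf 1_A,U)$. This proves (21).

Now condition on $\zeta=(\zeta_j)$, which is independent of the parameters, and put $n_1=\sum_j\zeta_j$. We have $\mathbb P(n_1>2\bar M)\le1/b$ and $\mathbb E|n_1-\bar M|\le\bar M^{1/2}$. We may therefore restrict to $n_1\le2\bar M$ and replace $\pi_{\bar M}$ by $\pi_{n_1}$ in both mixtures. By (21), the total cost in (P2) is at most $b^{-1}+b^{-1/2}$.

**Step 3C: property (P2).** Observations with $\zeta_j=0$ are pure noise and can be discarded. Let $\mathbf X$ be the $n_1\times D$ matrix of the remaining $x_j$. Put $\mathbf G=\mathbf X\mathbf X^\top/D$, and let $\mathbf S,\mathbf S'$ be the corresponding diagonal sign matrices.

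The factor $(1+\rho\|\vartheta\|^2)^{-n_1/2}$ in $\pi_{n_1}$ cancels the determinants in the density of $\mathbf X$. So $(\mathbf X,\vartheta)$ has joint density proportional to
$$
\exp\{-(\|\mathbf X\|_F^2+\rho\|\mathbf X\vartheta\|^2+D\|\vartheta\|^2)/2\}.
$$
Given $\mathbf X$, the vector $\mathbf X\vartheta$ is therefore centred Gaussian with covariance
$$
\mathbf G(I+\rho\mathbf G)^{-1}=\rho^{-1}(I-\mathbf P),\qquad \mathbf P=(I+\rho\mathbf G)^{-1}.
$$
The law of $\mathbf X$ does not depend on $s$. Given $\mathbf X$, the responses are centred Gaussian with covariance
$$
\mathbf C_s=\frac12I+\frac\lambda{16}\Big\{\mathbf G+\frac1\rho I-\frac1\rho\mathbf S\mathbf P\mathbf S\Big\}\succeq\frac12I+\frac\lambda{16}\mathbf G. \tag{22}
$$
The signs have disappeared from the term $\rho^{-1}I$. This cancellation produces the new exponent.

Given $\vartheta$, the projections of the rows of $\mathbf X$ on $\vartheta^\perp$ form an $n_1\times(D-1)$ standard Gaussian matrix. By Fact 4, for large $b$ we have $\mathbf G\succeq I/4$ outside an event of probability at most $e^{-D/32}$. In that case $\|\mathbf P\|_{\rm op}\le4/\rho$ and $\mathbf C_s,\mathbf C_{s'}\succeq(1+\lambda)I/64$.

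Let $k_1$ count the indices with $\zeta_j=1$ and $s_j\ne s_j'$, so that $\mathbb Ek_1=k\bar M/n$. Since
$$
\mathbf S\mathbf P\mathbf S-\mathbf S'\mathbf P\mathbf S'=(\mathbf S-\mathbf S')\mathbf P\mathbf S+\mathbf S'\mathbf P(\mathbf S-\mathbf S'),
$$
equation (22) gives $\|\mathbf C_s-\mathbf C_{s'}\|_F\le\lambda\sqrt{k_1}/\rho^2$. Fact 2 and Jensen's inequality yield
$$
\mathrm{TV}(\mathbb Q_s,\mathbb Q_{s'})\le b^{-1}+b^{-1/2}+e^{-D/32}+\frac{32\lambda}{(1+\lambda)\rho^2}\sqrt{\frac{k\bar M}n}.
$$
The first three terms sum to at most $0.2$ for large $b$. Because $\lambda\asymp L/M$ and $\rho\asymp L/m$, the last is at most $C\sqrt{k/\mathcal Q}$. This proves (P2). ∎

## D Inequalities

**Fact 1** (Hájek and Rényi, 1955). If $S_k$ are partial sums of independent centred variables with variances at most $\sigma^2$, then for all $x,\epsilon>0$,
$$
\mathbb P\big(|S_k|\ge\epsilon k\text{ for some }k\ge x\big)\le2\sigma^2/(x\epsilon^2).
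$$

**Fact 2.** If $\mathbf C,\mathbf C'\succeq\sigma I$ with $\sigma>0$, then
$$
\mathrm{TV}\big(N(0,\mathbf C),N(0,\mathbf C')\big)\le\|\mathbf C-\mathbf C'\|_F/(2\sigma).
$$
This follows from Pinsker's inequality, because the two Kullback–Leibler divergences sum to $\frac12\|\mathbf C^{-1/2}(\mathbf C-\mathbf C')\mathbf C'^{-1/2}\|_F^2$.

**Fact 3** (Brascamp and Lieb, 1976, Theorem 4.1). Suppose that a real random variable has density proportional to $e^{-\Phi}$, with $\Phi\in C^2$ and $\Phi''>0$. Then $\operatorname{Var}U\le\mathbb E[U'^2/\Phi'']$ for every $U\in C^1$ of finite variance.

**Fact 4** (Davidson and Szarek, 2001, Theorem II.13). For $q\le D$ and $x>0$, the smallest singular value of a $q\times D$ standard Gaussian matrix is at least $\sqrt D-\sqrt q-x$ with probability at least $1-e^{-x^2/2}$.
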